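# UNAMBIGUOUS AUTOMATA CANNOT BE PROPERLY LEARNED FROM QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language of an unambiguous finite automaton (UFA) can be learned from queries in polynomial time if the learner may use automata with multiplicities in $\mathbb Q$ as hypotheses. We show that a change of representation is unavoidable. First, for some $c>0$, exact identification of $n$-state UFAs requires more than $2^{n^c}$ membership and equivalence queries, even if the hypotheses are arbitrary nondeterministic automata with $2^{n^c}$ states. This bound is unconditional and holds for randomized learners with unlimited computing power. It extends to all hypotheses with nonnegative multiplicities, and so to probabilistic automata. Second, UFAs are not properly PAC-learnable with membership queries in polynomial time unless NP = RP. Both results hold for finite languages over two letters.

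**Key words.** exact identification, proper learning, PAC-learning, membership queries, equivalence queries, unambiguous automata, multiplicity automata, lower bounds

**AMS subject classifications.** 68Q32, 68Q45, 68Q17

## 1. Introduction.

Angluin [1] showed that deterministic finite automata (DFAs) can be identified in polynomial time from membership and equivalence queries. Her algorithm is *proper*: its hypotheses belong to the class being learned. For nondeterministic automata (NFAs), under cryptographic assumptions, no representation of the hypotheses permits efficient learning [3].

Unambiguous automata lie between these two classes. Bergadano and Varricchio [6] proved that they can be learned in polynomial time, by viewing them as automata with multiplicities in $\mathbb Q$. The method has since been applied to many other classes [5]. However, as is pointed out in [6], the learner does not obtain an unambiguous automaton. It obtains a linear representation, in which the value zero may result from cancellation. UFAs were therefore shown only to be predictable, and the same reservation is made there for behaviors of NFAs and for probabilistic automata. It remained to be seen whether a better algorithm could return an automaton of the kind it was asked to learn.

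This paper gives a negative answer for UFAs, in both of the models considered in [6]. For exact identification, we prove that $2^{n^c}$ queries do not suffice, even with ambiguous hypotheses of $2^{n^c}$ states (Theorem 4.3). No complexity assumption is involved. Thus the cost of learning the same Boolean targets is polynomial when negative multiplicities are allowed and $2^{n^{\Omega(1)}}$ when they are not (Corollary 6.1). In the PAC model, polynomially many examples always suffice, so the obstacle must be computational. We prove that proper PAC-learning of UFAs with membership queries is NP-hard under randomized reductions (Theorem 5.5).

To our knowledge, no superpolynomial lower bound was known for either problem. The results of [2], [8], and [21] concern learners without membership queries. They already hold for DFA targets, so they cannot survive the addition of such queries. The hardness of finding a minimum UFA [18] does not exclude polynomially larger hypotheses. The cryptographic method of [3] excludes all representations at once, and so does not apply to a predictable class. The algorithm of [7] returns NFAs, but its guarantee is in terms of the minimum DFA. Limits of table-based algorithms over semirings are studied in [10], whereas our bounds concern all algorithms. The closest analogues are for other classes: query lower bounds for DNF formulas [17], and the hardness of proper PAC-learning with queries for DNF formulas [11] and decision trees [19].

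Both proofs use polynomially many small DFAs with disjoint languages, and the set $L_\emptyset$ of words of a fixed length that none of them accepts. By subtraction, $L_\emptyset$ has a small $\mathbb Q$-automaton. In §4, we arrange that it has no small NFA, although a random small UFA agrees with it on any given word with overwhelming probability. A teacher can then answer according to $L_\emptyset$, which the learner is unable to propose. This last step is the certificate argument of [15] and [16]. In §5, we arrange that $L_\emptyset$ has a small UFA if a given constraint system is satisfiable, and cannot even be approximated by one if the system is far from satisfiable.

Such constructions require lower bounds for complements of unambiguous languages. Superpolynomial bounds are due to Raskin [22], and quasi-polynomial ones to Göös, Kiefer, and Yuan [13]; see also [25]. A complementation bound does not by itself obstruct learning, since a language with no small automaton is not a legal target. We need a stronger bound that persists when extra information is inserted in the input and, for UFAs, tolerates errors on both sides. It is proved in §3. Standard tools are credited where they are used.

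## 2. Automata and queries.

The alphabet $A$ has two letters, read either as bits or as the signs $\pm1$. An NFA $H$ may have several initial states and has no empty moves. Its language is denoted by $L(H)$. It is a UFA if no word has two accepting paths. In particular, the disjoint union of DFAs with pairwise disjoint languages is a UFA.

A *multiplicity automaton* attaches numbers to the edges and to the initial and final states. Its *behavior* maps a word to the sum, over all paths with that label, of the product of these numbers. When all the numbers are nonnegative, the words of nonzero value are accepted by an NFA on the same states.

DEFINITION 2.1. *Let $L$ be the target language. A membership query asks whether a word is in $L$. An equivalence query presents a hypothesis $H$. The teacher either confirms that $L(H)=L$ or returns a word on which the two languages differ.*

DEFINITION 2.2. *A proper PAC-learner for UFAs is given $n$, $m$, $\varepsilon$, membership queries to the language $L$ of a UFA with at most $n$ states, and labeled examples from an arbitrary distribution on $A^m$. With probability at least $3/4$, it must output a UFA whose language differs from $L$ on a set of probability at most $\varepsilon$. It is polynomial if its running time is polynomial in $n$, $m$, and $1/\varepsilon$.*

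The *density* of a set $X\subseteq A^l$ is $|X|/2^l$. We shall use the level-one inequality (cf. [24]).

LEMMA 2.3. *If $X\subseteq\{\pm1\}^l$ has density $\delta>0$ and mean vector $b$, then $\|b\|^2\le 2\ln(1/\delta)$.*

*Proof.* By Jensen's inequality,
$$e^{\|b\|^2}\le \mathbb E_{x\in X}\,e^{\langle b,x\rangle}\le\delta^{-1}\prod_i\cosh b_i\le\delta^{-1}e^{\|b\|^2/2}.\qquad\square$$

Let $e_d$ denote the elementary symmetric polynomial of degree $d$, and let $|\beta|$ be the vector of absolute values of $\beta$.

LEMMA 2.4. *For $\beta\in[-1,1]^r$,*
$$\prod_t(1+\beta_t)\ \ge\ 1+e_1(\beta)+e_2(\beta)-55\,e_3(|\beta|).$$

*Proof.* Put $a=\sum_t|\beta_t|$. Grouping monomials by their first three indices gives
$$\prod_t(1+\beta_t)-1-e_1(\beta)-e_2(\beta)=\sum_{i<j<l}\beta_i\beta_j\beta_l\prod_{t>l}(1+\beta_t).$$
The right side is at most $\exp(a)\,e_3(|\beta|)$ in absolute value, which settles the case $a\le4$. If $a>4$, then $6e_3(|\beta|)\ge a(a-1)(a-2)\ge 3a^3/8$. Hence $1+e_1(\beta)+e_2(\beta)\le a^2\le4e_3(|\beta|)$, and the claim holds because the product is nonnegative. □

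## 3. Elimination systems.

Throughout, $k$ is a sufficiently large power of two, $\log$ is to base two, and the constants in $O(\cdot)$ are absolute. Put
$$q=k^{62},\qquad r=k^{10},\qquad P=\mathbb F_2^{\,9\log q}.$$
The elements of $P$ are called *points*. We make no attempt to optimize exponents.

### 3.1. Tournaments.

A *phase* is a block of $q$ letters, and a *tournament* is a block of $kq$ consecutive phases. Our words will contain $k^6$ tournaments, and hence $k^7q$ phases.

For each phase $t$ and point $p$, we fix a pair
$$\xi_t(p)=(i_t(p),\sigma_t(p))\in\{1,\dots,q\}\times\{\pm1\}.$$
The point $p$ *passes* phase $t$ if letter number $i_t(p)$ of that phase equals $\sigma_t(p)$. Two points *clash* at a position if they require opposite letters there.

LEMMA 3.1. *The maps $\xi_t$ can be chosen so that*

(i) *any two distinct points clash somewhere in every tournament;*

(ii) *for uniform $p\in P$, the values $\xi_t(p)$ at any four distinct phases are uniform and independent.*

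*Such maps can be found in randomized time $k^{O(1)}$.*

*Proof.* Choose the $\xi_t$ as independent uniform linear maps $P\to\mathbb F_2^{\log q}\times\mathbb F_2$, with the last coordinate encoding the sign. Distinct points $p,p'$ clash in phase $t$ when $\xi_t(p-p')=(0,1)$, which has probability $1/(2q)$. Thus (i) fails with probability at most $k^6|P|e^{-k/2}$.

Four of the maps fail to be jointly surjective with probability at most $(2q)^4/|P|$. Thus (ii) fails with probability at most $(k^7q)^4(2q)^4/q^9=16k^{-34}$. Both properties can be checked by enumeration. □

We fix such maps from now on.

DEFINITION 3.2. *An elimination system is a division of $m=k^{O(1)}$ positions into consecutive blocks. These are the $k^6$ tournaments and some further blocks, called windows. The content of a window is written $(y,z)$, where $y$ and $z$ are its two halves. For each window and each point $p$, the system specifies the contents that $p$ passes.*

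*Let $L_p\subseteq A^m$ be the set of words in which $p$ passes all phases and all windows. We require that each $L_p$ have a DFA with $k^{O(1)}$ states, and we put*
$$L_\emptyset=A^m\setminus\bigcup_{p\in P}L_p .$$

By Lemma 3.1(i), the languages $L_p$ are pairwise disjoint. If $x\in L_p$, we call $p$ the *survivor* of $x$.

A *selector* is a complete DFA whose states are labeled by points. It computes a map $\Phi:A^m\to P$, which we regard as a guess of the survivor. Define
$$L[\Phi]=\{x\in A^m: x\notin L_{\Phi(x)}\}.$$

LEMMA 3.3. *If $\Phi$ is computed by a selector with $k^{O(1)}$ states, then $L[\Phi]$ is accepted by a UFA with $k^{O(1)}$ states which is a disjoint union of $|P|$ DFAs. The languages $L[\Phi]$ and $L_\emptyset$ differ exactly on the words $x$ that have a survivor other than $\Phi(x)$.*

*Proof.* The language $L[\Phi]$ is the disjoint union of the sets $\Phi^{-1}(p)\setminus L_p$, each of which is accepted by a product DFA. The second assertion follows from the definitions. □

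Our selectors use the familiar procedure of elimination by duels. They store the current position and a point, called the *champion*, which is initially arbitrary. At the start of a tournament, they may name a *challenger*. If it differs from the champion, they look at the first position of the tournament at which the two clash. The point whose letter appears there becomes the champion. A survivor never loses a duel. Therefore, *if the survivor is ever named as challenger, it is the final champion.*

### 3.2. Skeletons.

Divide each tournament into *segments* of $r$ consecutive phases. There are $q/k^3$ segments in all. Segments and windows are called *pieces*.

DEFINITION 3.4. *A skeleton of an NFA $H$ assigns an initial state to the beginning of the word, a final state to its end, and a state to every boundary between pieces and to the midpoint of every window. The factor of a piece is the set of its contents that label a path through the assigned states. The box of the skeleton is the product of its factors.*

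The factor of a window is a product $Y\times Z$. The union of all boxes is $L(H)\cap A^m$. If $H$ is unambiguous, distinct skeletons have disjoint boxes.

Suppose that $H$ has $N$ states, and let $\mu$ be a distribution on $A^m$ under which the pieces are independent. A skeleton is *dense* for $\mu$ if each of its factors has probability at least
$$\delta=\frac1{4mN^3}.\tag{1}$$

LEMMA 3.5. *If $\mu(L(H))\ge1/2$, then the union of the boxes of the dense skeletons has probability at least $1/4$.*

*Proof.* A factor is determined by a piece and at most three states. The probability that some piece lies in a factor of probability less than $\delta$ is therefore at most $mN^3\delta=1/4$. Every other accepted word lies in the box of a dense skeleton. □

### 3.3. Few points are eliminated.

In any single word, the tournaments eliminate all points but at most one. We now show that a dense skeleton can certify the elimination of very few of them.

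THEOREM 3.6. *Let $H$ be an NFA with at most $2^k$ states, and let $\mu$ be uniform on each segment. Fix a dense skeleton, and let $X_j$ be its factor on segment $j$. Then all but an $O(k^{-2})$ fraction of the points $p$ have the following properties:*

(i) *every $X_j$ contains a word that $p$ passes;*

(ii) *if $H$ is unambiguous, then*
$$\prod_j\Big(2^r\Pr_{x\in X_j}[\,p\text{ passes }x\,]\Big)\ge\frac12 .$$

*Proof.* By (1), each $X_j$ has density at least $2^{-4k}$. We first treat one segment.

*A mixture of product distributions.* For each $x\in X_j$, choose a path labeled $x$ between the two states of the skeleton. Let $\tau(x)$ be the sequence of its states at the phase boundaries. There are at most $2^{kr}$ such sequences. Take $x$ uniform in $X_j$, and let $w_\tau$ be the probability that $\tau(x)=\tau$. Expectations over $\tau$ refer to these weights.

Let $\nu_t^\tau$ be the conditional distribution of phase $t$ given $\tau(x)=\tau$, and let $b_t^\tau\in[-1,1]^q$ be its mean. Define
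$$\nu_j=\sum_\tau w_\tau\bigotimes_t\nu_t^\tau ,$$
where $t$ ranges over the phases of the segment.

Paths with the same sequence $\tau$ can be spliced at the phase boundaries, so $\nu_j$ is supported on $X_j$. Suppose that $H$ is unambiguous. The box is nonempty, so each $x\in X_j$ labels only one path between the two states. Each set $\{x:\tau(x)=\tau\}$ is then a product over the phases, and $\nu_j$ is the uniform distribution on $X_j$.

Put $\beta_t^\tau(p)=\sigma_t(p)\,b_t^\tau(i_t(p))$ and
$$R_j(p)=2^r\Pr_{x\sim\nu_j}[\,p\text{ passes }x\,]=\mathbb E_\tau\prod_t\big(1+\beta_t^\tau(p)\big).$$
Both assertions will follow if $\prod_jR_j(p)\ge1/2$. By Lemma 2.4,
$$R_j\ge1+f_j-55h_j,\tag{2}$$
where
$$f_j=\mathbb E_\tau\big[e_1(\beta^\tau)+e_2(\beta^\tau)\big],\qquad h_j=\mathbb E_\tau\, e_3(|\beta^\tau|).$$

*Moments over a uniform point.* The function $\beta_t^\tau$ depends only on $\xi_t(p)$. It has mean zero and second moment $v_t^\tau=\|b_t^\tau\|^2/q$. Put $V_\tau=\sum_tv_t^\tau$. Lemma 2.3, applied to $\{x:\tau(x)=\tau\}$, gives
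$$V_\tau\le\frac2q\Big(4k+\ln\frac1{w_\tau}\Big).$$
For $s\ge0$, the sequences with $\ln(1/w_\tau)>kr+s$ have total weight at most $e^{-s}$. Consequently,
$$\mathbb E_\tau V_\tau^2=O\big((kr/q)^2\big).\tag{3}$$

Consider two products of functions $\beta$, indexed by different sets of at most two phases each. At most four phases occur, and one of them occurs only once. By Lemma 3.1(ii), the two products are orthogonal. This holds whatever sequences $\tau$ and segments they come from.

For the linear term, we average over $\tau$ before estimating. The vectors $\mathbb E_\tau b_t^\tau$ together form the mean of $X_j$. Orthogonality and Lemma 2.3 give
$$\mathbb E_p\big(\mathbb E_\tau e_1(\beta^\tau)\big)^2=\frac1q\sum_t\|\mathbb E_\tau b_t^\tau\|^2=O(k/q).\tag{4}$$
The essential feature of (4) is that it contains no factor $r$.

For the quadratic term, Jensen's inequality, orthogonality, and (3) give
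$$\mathbb E_p\big(\mathbb E_\tau e_2(\beta^\tau)\big)^2\le\mathbb E_\tau\sum_{t<t'}v_t^\tau v_{t'}^\tau=O\big((kr/q)^2\big).\tag{5}$$
For the remainder, the independence of any three phases, the Cauchy–Schwarz inequality, and (3) give
$$\mathbb E_p h_j\le\mathbb E_\tau\Big(\sum_t\sqrt{v_t^\tau}\Big)^3\le\mathbb E_\tau(rV_\tau)^{3/2}=O\big((kr^2/q)^{3/2}\big).\tag{6}$$

*Combining the segments.* The $q/k^3$ functions $f_j$ are pairwise orthogonal. By (4)–(6),
$$\mathbb E_p\Big(\sum_jf_j\Big)^2=\mathbb E_p\sum_jf_j^2=O(k^{-2}+k^{19}/q)=O(k^{-2}),$$
$$\mathbb E_p\sum_jh_j=O\big(k^{28.5}/\sqrt q\big)=O(k^{-2}).$$
By Markov's inequality, all but an $O(k^{-2})$ fraction of the points satisfy
$$\Big|\sum_jf_j\Big|\le\frac1{10},\qquad\sum_jf_j^2\le\frac1{100},\qquad55\sum_jh_j\le\frac1{10}.$$
For such a point, the numbers $a_j=f_j-55h_j$ satisfy $|a_j|\le1/5$, $\sum_j a_j\ge-1/5$, and $\sum_j a_j^2\le1/25$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, inequality (2) yields $\prod_jR_j\ge e^{-6/25}>1/2$. □

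## 4. Exact identification.

We now choose windows that reveal the survivor to a randomized selector but are of little use to an NFA. They rest on the fact that equality is easy to test by random fingerprints [12] and hard to certify nondeterministically.

### 4.1. The system.

Let $F$ be the field with $2|P|$ elements, and regard $P$ as a subset of $F$. Choose a set $C\subseteq F\setminus P$ of $|P|/k^3$ *classes*, and a map $\kappa:P\to C$ that puts exactly $k^3$ points in each class.

A word consists of $k^3$ *rounds*. Each round has $|C|/(4k)$ windows followed by $k^3$ tournaments. In all, there are $|P|/(4k)$ windows.

Each half of a window encodes a polynomial over $F$ of degree less than $2k$, with its coefficients written in a fixed basis over $\mathbb F_2$. The point $p$ passes $(y,z)$ iff
$$y(\kappa(p))=z(\kappa(p))\quad\text{and}\quad y(p)\ne z(p).\tag{7}$$

For fixed $\theta\in F$, the value $(y-z)(\theta)$ is an $\mathbb F_2$-linear function of the letters. An automaton that knows its position can accumulate it in one register with $|F|$ values. Hence every $L_p$ has a DFA with $k^{O(1)}$ states, and we have an elimination system.

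### 4.2. Refuting every small hypothesis.

LEMMA 4.1. *Every NFA $H$ with at most $2^k$ states disagrees with $L_\emptyset$ on some word of length $m$.*

*Proof.* We may assume that $H$ accepts all of $L_\emptyset$. Define $\mu$ by choosing the pieces independently, with each segment uniform and each window of the form $(y,y)$ for a uniform $y$. No point passes such a window, so $\mu(L(H))=1$. By Lemma 3.5, there is a dense skeleton.

Let $Y\times Z$ be its factor on some window. Then $Y\cap Z$ has density at least $\delta\ge2^{-4k}$. Say that the window *blocks* $p$ if $p$ passes no element of $Y\times Z$. In that case, by (7), the value $y(p)$ is a function of $y(\kappa(p))$ as $y$ ranges over $Y\cap Z$.

Suppose that the window blocks $k$ distinct points. These points and their classes make up at most $2k$ elements of $F$, and no point equals a class. The values of a uniform $y$ at these elements are uniform and independent. It follows that $Y\cap Z$ has density at most $|F|^{-k}<2^{-4k}$, a contradiction.

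Thus the windows together block fewer than $|P|/4$ points. By Theorem 3.6(i), some point $p$ passes an element of every factor of the skeleton. The concatenation of these elements lies in the box, so $H$ accepts it. It also lies in $L_p$, and so is not in $L_\emptyset$. □

### 4.3. The targets.

LEMMA 4.2. *There is a distribution on languages $L\subseteq A^m$, each accepted by a UFA with $k^{O(1)}$ states, such that for every word $x$,*
$$\Pr_L[\,L\text{ and }L_\emptyset\text{ disagree on }x\,]\le2^{-3k}.$$

*Proof.* For every window $i$, choose $\gamma_i\in C$ and $\theta_i\in F$ uniformly and independently. Say that window $i$, with content $(y,z)$, *fires* if
$$y(\gamma_i)=z(\gamma_i)\quad\text{and}\quad y(\theta_i)\ne z(\theta_i).$$
The selector $\Phi$ acts as follows in each round.

1. It reads the windows. If any of them fires, it *nominates* the class $\gamma_i$ of the first one that does.
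2. If a class was nominated, it names the $k^3$ points of that class as challengers, one in each tournament of the round.

Its output is the final champion. The random choices are built into its transitions. A state records only the position, the champion, the nominated class if there is one, and two field registers. So there are $k^{O(1)}$ states.

Let $L=L[\Phi]$. By Lemma 3.3, we need only consider a word $x$ with a survivor $p$, and bound the probability that $\kappa(p)$ is never nominated.

In every window of $x$, the polynomial $y-z$ is nonzero and vanishes at $\kappa(p)$. It has fewer than $2k$ roots, so the window fires with probability at most $2k/|C|$. Hence, for any window $i$, the probability that no earlier window of its round fires is at least $1/2$. Independently, window $i$ fires with $\gamma_i=\kappa(p)$ with probability at least
$$\frac1{|C|}\Big(1-\frac{2k}{|F|}\Big)\ge\frac1{2|C|}.$$
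Summing over the $|C|/(4k)$ windows of a round, we see that the round nominates $\kappa(p)$ with probability at least $1/(16k)$. The rounds are independent, so all of them fail with probability at most $e^{-k^2/16}\le2^{-3k}$. □

### 4.4. Query complexity.

The two lemmas give our first main result.

THEOREM 4.3. *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Consider any randomized learner that asks at most $2^{n^c}$ membership and equivalence queries, and whose hypotheses and output are NFAs with at most $2^{n^c}$ states. Then there are a finite binary language, accepted by a UFA with at most $n$ states, and a teacher for it, such that with probability at least $1-2^{-n^c}$,*

(i) *every hypothesis of the learner, including its output, is incorrect;*

(ii) *every counterexample has length at most $n$.*

*Proof.* Choose $c_0$ so that $k^{c_0}$ bounds both $m$ and the number of states in Lemma 4.2. Let $k$ be the largest power of two with $k^{c_0}\le n$, and put $c=1/(2c_0)$. Then $k\ge n^c$ for large $n$.

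For each NFA $H$ with at most $2^k$ states, fix a word $x_H$ given by Lemma 4.1. Draw the target $L$ as in Lemma 4.2. The teacher answers the equivalence query $H$ with $x_H$ whenever this is a counterexample, and in any legal way otherwise. We count the output as one more equivalence query.

Fix the random choices of the learner. Consider the fictitious run in which membership queries are answered according to $L_\emptyset$, and each equivalence query $H$ is answered with $x_H$. We stop this run if it exceeds the bounds in the statement. It does not depend on $L$, and it involves at most $2^k+1$ words as membership queries or counterexamples.

With probability at least $1-(2^k+1)2^{-3k}\ge1-2^{-k}$, the target agrees with $L_\emptyset$ on all these words. The actual run then coincides with the fictitious one, and (i) and (ii) hold. Averaging over the choices of the learner, and then fixing a suitable $L$, completes the proof. □

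The algorithm of [6] identifies each of these targets in polynomial time. It escapes the argument because the characteristic function of $L_\emptyset$, namely $\chi_{A^m}-\sum_p\chi_{L_p}$, is the behavior of a small $\mathbb Q$-automaton.

## 5. PAC-learnability.

The preceding construction does not obstruct a PAC-learner, which could draw a selector of its own. We need windows that are useful only to a selector that knows the solution of a hard problem.

### 5.1. Covering clauses by lists.

Consider variables with values in $[D]=\{1,\dots,D\}$. The *literal* $(j,v)$ asserts that variable $j$ has value $v$. A *clause* is a disjunction of at most $2D$ literals *on distinct variables*. A set of clauses is *$K$-coverable* if there are lists $\Lambda_j\subseteq[D]$, each of size at most $K$, such that every clause contains a literal $(j,v)$ with $v\in\Lambda_j$.

We use the following consequence of the PCP theorem [4] and the parallel repetition theorem [23]. An instance of *label cover* is a bipartite graph with a map $\pi_{ij}:[D]\to[D]$ on each edge $(i,j)$. A labeling $\alpha$ of the vertices satisfies that edge if $\pi_{ij}(\alpha_i)=\alpha_j$. For every $\eta>0$, there is a $D$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most an $\eta$ fraction of them.

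The next lemma adapts the set-cover reduction of [20] so that no variable is repeated in a clause.

LEMMA 5.1. *For every $K$, there is a $D$ for which it is NP-hard to distinguish satisfiable sets of clauses from sets that are not $K$-coverable.*

*Proof.* Start from label cover with $\eta<1/(2K)^2$. Introduce $2D$ variables for each vertex, called its copies. For every edge $(i,j)$ and every $B\subseteq[D]$, consider the disjunction
$$\bigvee_{v\in B}(j,v)\ \vee\bigvee_{u:\ \pi_{ij}(u)\notin B}(i,u).\tag{8}$$
Include every clause obtained from (8) by placing its literals on distinct copies of their respective vertices. This gives a bounded number of clauses per edge. A labeling that satisfies all edges, given to all copies, satisfies all clauses.

Now suppose that every labeling satisfies at most an $\eta$ fraction of the edges, and take any lists of size at most $K$. Let $S_i$ be the set of labels occurring in the lists of more than $D$ copies of vertex $i$. Then $|S_i|\le2K$. Some edge has $\pi_{ij}(S_i)\cap S_j=\emptyset$, since otherwise a random choice from each $S_i$ would satisfy each edge with probability at least $1/(2K)^2$.

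For this edge, take $B=\pi_{ij}(S_i)$. The label of each literal in (8) is missing from the lists of at least $D$ copies of its vertex. Each of the two vertices has at most $D$ literals in (8). We can therefore place the literals greedily on distinct copies whose lists miss them. The resulting clause is not covered. □

### 5.2. The system.

Let a set of clauses be given. By adding unused variables and repeating clauses, we may assume that there are exactly $k$ variables and $k$ clauses, where $k\ge D$ is a large power of two.

In this section, $F$ is the field with $|P|/k$ elements. Identify $P$ in any way with the set of pairs $(e,a)$, where $e\in[k]$ is a clause and $a\in F$.

A word has one window for each variable, and each window is followed by $k^5$ tournaments. The halves of a window encode tuples $y=(y_1,\dots,y_D)$ and $z=(z_1,\dots,z_D)$ of vectors in $F^8$. If variable $j$ does not occur in clause $e$, then $(e,a)$ always passes window $j$. If $e$ contains the literal $(j,v)$, then $(e,a)$ passes window $j$ iff
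$$\langle y_v,z_v\rangle=a.$$
A point examines at most one inner product in each window. Its language therefore has a DFA with $k^{O(1)}$ states, where the exponent does not depend on $D$.

LEMMA 5.2. *There is an absolute integer $c_0$ such that $m\le k^{c_0}$ and, if the clauses are satisfiable, $L_\emptyset$ is accepted by a UFA with at most $k^{c_0}$ states.*

*Proof.* Let $\alpha$ be a satisfying assignment. In window $j$, the selector computes $a_j=\langle y_{\alpha_j},z_{\alpha_j}\rangle$. In the next $k$ tournaments, it names the challengers $(1,a_j),\dots,(k,a_j)$, and then it forgets $a_j$. This takes $k^{O(1)}$ states.

Suppose that $(e,a)$ is the survivor. Clause $e$ contains some literal $(j,\alpha_j)$, so $a_j=a$, and $(e,a)$ is named as challenger. Thus the selector finds the survivor whenever there is one, and Lemma 3.3 gives $L[\Phi]=L_\emptyset$. □

### 5.3. Inapproximability.

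We need a standard property of the inner product [9], used here in the spirit of [14]. The *deficiency* of a random vector in $F^8$ is $8\log|F|$ minus its Shannon entropy.

LEMMA 5.3. *Let $y,z\in F^8$ be independent, each of deficiency at most $\frac12\log|F|$. Then for every $a\in F$,*
$$\Pr[\langle y,z\rangle=a]\ge\frac1{8|F|}.$$

*Proof.* Call a value of $y$ heavy if its probability exceeds $|F|^{-6}$. There are at most $|F|^6$ heavy values. If their total probability is $s$, the deficiency of $y$ is at least $2s\log|F|-1$, and so $s\le1/2$.

Let $\varphi$ be the probability function of $y$, set to zero on the heavy values. Define $\psi$ likewise for $z$. Each has total mass at least $1/2$ and Euclidean norm at most $|F|^{-3}$.

For a nontrivial additive character $\chi$ of $F$, the matrix $(\chi(\langle u,u'\rangle))_{u,u'\in F^8}$ has orthogonal rows of norm $|F|^4$. Hence
$$\Big|\sum_{u,u'}\varphi(u)\psi(u')\chi(\langle u,u'\rangle)\Big|\le|F|^{-2}.$$
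By Fourier inversion, the required probability is at least $|F|^{-1}(1/4-|F|^{-1})$. □

Let $U$ be the uniform distribution on $A^m$. Let $U^-$ be obtained by choosing a uniform point $p$ and then a uniform word of $L_p$. Put $\rho=(U+U^-)/2$.

LEMMA 5.4. *Let $c_1$ be a positive integer, and put $c_2=c_0+3c_1+1$. Suppose that the clauses are not $2c_2$-coverable, and that $k$ is sufficiently large in terms of $c_1$ and $D$. Then every UFA $H$ with at most $k^{c_1}$ states disagrees with $L_\emptyset$ with probability at least $k^{-2}$ under $\rho$.*

*Proof.* Under $U$, a survivor exists with probability at most $|P|\,2^{-k^7q}$. So if $U(L(H))<1/2$, the error exceeds $1/5$. Assume therefore that $U(L(H))\ge1/2$.

Fix a skeleton that is dense for $U$, and let $B$ be its box. By (1), $\delta\ge k^{-c_2}$. Take $(y,z)$ uniform in the factor $Y\times Z$ of window $j$. Then $y$ and $z$ are independent. By subadditivity of entropy, the deficiencies of the $2D$ vectors $y_v,z_v$ sum to at most
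$$\log(1/\delta)\le c_2\log|F|.$$
Let $\Lambda_j$ be the set of $v$ for which $y_v$ or $z_v$ has deficiency greater than $\frac12\log|F|$. Then $|\Lambda_j|\le2c_2$. By hypothesis, some clause $e$ is not covered by these lists.

Consider a point $p=(e,a)$ and the window of a variable occurring in $e$. By Lemma 5.3, $p$ passes a uniform element of the factor with probability at least $1/(8|F|)$. Under $U$, it passes the window with probability at most $2/|F|$. The ratio of the two probabilities is thus at least $1/16$. There are at most $2D$ such windows, and the ratio is $1$ for all other windows.

There are $|P|/k$ points with first coordinate $e$, and Theorem 3.6 has only $O(|P|/k^2)$ exceptions. For at least $|P|/(2k)$ of these points, the corresponding ratios for the segments therefore have product at least $1/2$. The pieces are independent both under $U$ and under the uniform distribution on $B$. For these points, it follows that
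$$\frac{U(B\cap L_p)}{U(L_p)}=U(B)\,\frac{\Pr_{x\in B}[x\in L_p]}{U(L_p)}\ge\frac{16^{-2D}}2\,U(B).$$
Averaging over $p$, we obtain
$$U^-(B)\ge\frac{16^{-2D}}{4k}\,U(B).\tag{9}$$

Since $H$ is unambiguous, the boxes are disjoint. Summing (9) over the dense skeletons and using Lemma 3.5 gives $U^-(L(H))\ge16^{-2D}/(16k)$. No word in the support of $U^-$ belongs to $L_\emptyset$. The error under $\rho$ is therefore at least $16^{-2D}/(32k)\ge k^{-2}$. □

### 5.4. The reduction.

We can now prove our second main result.

THEOREM 5.5. *If UFAs over two letters have a polynomial proper PAC-learner with membership queries, then* NP = RP.

*Proof.* Let such a learner be given. Choose $c_1$ so that it runs in time at most $k^{c_1}$ when $n=k^{c_0}$, $m\le n$, and $\varepsilon=k^{-2}/4$. This constant depends only on the learner. Define $c_2$ as in Lemma 5.4, and take $D$ from Lemma 5.1 with $K=2c_2$.

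Given a set of clauses, construct the system of §5.2 in randomized polynomial time. We can decide membership in $L_\emptyset$ by running the DFAs of all the languages $L_p$. We can also sample from $\rho$, with exponentially small statistical error, by counting paths in these DFAs. Neither task requires a satisfying assignment.

Run the learner for at most $k^{c_1}$ steps, with target $L_\emptyset$ and distribution $\rho$. Reject unless it outputs an unambiguous automaton; unambiguity can be tested in polynomial time on the product of the automaton with itself. Estimate the error of the output within $k^{-2}/8$ from polynomially many fresh examples. Accept iff the estimate is at most $k^{-2}/2$.

If the clauses are satisfiable, the target is legal by Lemma 5.2, and we accept with probability at least $2/3$. If they are not $K$-coverable, any UFA produced has error at least $k^{-2}$ by Lemma 5.4, and we reject with probability at least $2/3$. Hence NP $\subseteq$ BPP, which implies NP = RP by the self-reducibility of satisfiability. □

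## 6. Extensions.

In [6], the target is a behavior. A *multiplicity query* returns its value on a word, and an equivalence query compares two behaviors. The argument of §4 also excludes proper exact identification for the other two classes discussed there.

COROLLARY 6.1. *Theorem 4.3 remains true when the learner uses multiplicity queries and its hypotheses are arbitrary automata with nonnegative real multiplicities. The target may be taken to be either the behavior of an $n$-state NFA or the behavior of an $n$-state probabilistic automaton.*

*Proof.* Let $L$ be one of the targets of §4. The behavior of its UFA is $\chi_L$. This UFA is a union of $|P|$ DFAs, which we may take to be complete. Starting in a uniformly chosen one of them gives a probabilistic automaton with behavior $\chi_L/|P|$.

In either case, a multiplicity query carries the same information as a membership query. The support of a nonnegative hypothesis is accepted by an NFA $H$ on the same states. Any word on which $L(H)$ and $L$ differ is a counterexample to the hypothesis. The proof of Theorem 4.3 therefore applies with the same words $x_H$. □

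Regular expressions convert to NFAs of linear size, so they do not help as hypotheses either. Moreover, every UFA is an NFA. Theorem 4.3 thus shows, without any cryptographic assumption, that NFAs cannot be properly identified with polynomially many queries of polynomial size.

Some questions remain. Our constant $c$ is very small, and its best value is unknown. Theorem 5.5 excludes polynomial time, but does not give an exponential bound. It also uses the unambiguity of the output, so it leaves open whether UFAs can be PAC-learned with membership queries when the output may be an arbitrary NFA.

## REFERENCES

[1] D. ANGLUIN, *Learning regular sets from queries and counterexamples*, Inform. and Comput., 75 (1987), pp. 87–106.

[2] D. ANGLUIN, *Negative results for equivalence queries*, Mach. Learning, 5 (1990), pp. 121–150.

[3] D. ANGLUIN AND M. KHARITONOV, *When won't membership queries help?*, J. Comput. System Sci., 50 (1995), pp. 336–355.

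[4] S. ARORA, C. LUND, R. MOTWANI, M. SUDAN, AND M. SZEGEDY, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[5] A. BEIMEL, F. BERGADANO, N. H. BSHOUTY, E. KUSHILEVITZ, AND S. VARRICCHIO, *Learning functions represented as multiplicity automata*, J. ACM, 47 (2000), pp. 506–530.

[6] F. BERGADANO AND S. VARRICCHIO, *Learning behaviors of automata from multiplicity and equivalence queries*, SIAM J. Comput., 25 (1996), pp. 1268–1280.

[7] B. BOLLIG, P. HABERMEHL, C. KERN, AND M. LEUCKER, *Angluin-style learning of NFA*, in Proc. IJCAI, 2009.

[8] P. CHALERMSOOK, B. LAEKHANUKIT, AND D. NANONGKAI, *Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs*, in Proc. FOCS, 2014; arXiv:1408.0828.

[9] B. CHOR AND O. GOLDREICH, *Unbiased bits from sources of weak randomness and probabilistic communication complexity*, SIAM J. Comput., 17 (1988), pp. 230–261.

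[10] L. DAVIAUD AND M. JOHNSON, *Feasability of learning weighted automata on a semiring*, arXiv:2309.07806, 2023.

[11] V. FELDMAN, *Hardness of approximate two-level logic minimization and PAC learning with membership queries*, J. Comput. System Sci., 75 (2009), pp. 13–26.

[12] R. FREIVALDS, *Probabilistic machines can use less running time*, in Proc. IFIP Congress, 1977.

[13] M. GÖÖS, S. KIEFER, AND W. YUAN, *Lower bounds for unambiguous automata via communication complexity*, in Proc. ICALP, 2022; arXiv:2109.09155.

[14] M. GÖÖS, S. LOVETT, R. MEKA, T. WATSON, AND D. ZUCKERMAN, *Rectangles are nonnegative juntas*, SIAM J. Comput., 45 (2016), pp. 1835–1869.

[15] T. HEGEDŰS, *Generalized teaching dimensions and the query complexity of learning*, in Proc. COLT, 1995.

[16] L. HELLERSTEIN, K. PILLAIPAKKAMNATT, V. RAGHAVAN, AND D. WILKINS, *How many queries are needed to learn?*, J. ACM, 43 (1996), pp. 840–862.

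[17] L. HELLERSTEIN AND V. RAGHAVAN, *Exact learning of DNF formulas using DNF hypotheses*, J. Comput. System Sci., 70 (2005), pp. 435–470.

[18] T. JIANG AND B. RAVIKUMAR, *Minimal NFA problems are hard*, SIAM J. Comput., 22 (1993), pp. 1117–1141.

[19] C. KOCH, C. STRASSLE, AND L.-Y. TAN, *Properly learning decision trees with queries is NP-hard*, in Proc. FOCS, 2023.

[20] C. LUND AND M. YANNAKAKIS, *On the hardness of approximating minimization problems*, J. ACM, 41 (1994), pp. 960–981.

[21] L. PITT AND M. K. WARMUTH, *The minimum consistent DFA problem cannot be approximated within any polynomial*, J. ACM, 40 (1993), pp. 95–142.

[22] M. RASKIN, *A superpolynomial lower bound for the size of non-deterministic complement of an unambiguous automaton*, in Proc. ICALP, 2018; arXiv:1711.03993.

[23] R. RAZ, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[24] M. TALAGRAND, *How much are increasing sets positively correlated?*, Combinatorica, 16 (1996), pp. 243–258.

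[25] *d-DNNF is not polynomially closed under negation*, preprint, arXiv:2612.32138, 2026.
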